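\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setenumerate{label=(\alph*),leftmargin=7ex}

\begin{document}

\begin{center}
{\Large\textbf{Deterministic Distributed Maximal Matching:\\
Only Decomposable Networks Admit Fast Algorithms}\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
Suppose that the edges of a network $H$ are coloured with $c$ colours so that every monochromatic component has weak diameter at most $d$. Then a greedy algorithm finds a maximal matching of any subgraph of $H$ in $cd$ rounds. We prove a converse that holds for every network. If $H$ has maximum degree $\Delta\ge2$ and some deterministic algorithm finds a maximal matching of every subgraph of $H$ in $T$ rounds, then $H$ has such a colouring with $c=O(T^3\log^4\Delta)$ and $d=O(T\log\Delta)$. The algorithm may be tailored to $H$ and may communicate along all edges of $H$. The bounds do not depend on the number of nodes.

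Thus, among deterministic algorithms with free preprocessing, the greedy algorithm is optimal on each individual network, up to a polynomial and factors of $\log\Delta$. In particular, this identifies the families of networks on which $\polylog(\Delta)$ rounds suffice. The proof needs no assumption on girth, and it gives deterministic lower bounds for the subgraphs of hypercubes and of arbitrary spectral expanders.
\end{quote}

\section{Introduction}

Can a maximal matching be found in $\polylog(\Delta)$ communication rounds, where $\Delta$ is the maximum degree, once local symmetry has been broken? Hirvonen and Suomela~\cite{HS} gave a negative answer for anonymous networks: given a $k$-edge-colouring, no deterministic algorithm beats the $k-1$ rounds of the greedy algorithm. The answer is now known to be negative with unique identifiers as well~\cite{BBHORS}.

These are worst-case results, and the hard instances look locally like trees. They say little about a given network, which may be full of short cycles. On which networks is maximal matching hard? On the others, is there a method that is fundamentally better than the greedy one?

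We answer both questions for deterministic algorithms with preprocessing, up to a polynomial and factors of $\log\Delta$. Every network either splits into a few classes of small-diameter clusters, in which case the greedy algorithm is fast, or can simulate a dense graph of high girth, in which case every algorithm is slow.

\subsection{Related Work}

A maximal matching can be found deterministically in $O(\Delta+\log^*n)$ rounds~\cite{PR}, and also in a nearly logarithmic number of rounds~\cite{NearLog}. After the work of Hirvonen and Suomela, lower bounds linear in the degree were proved for
\begin{itemize}[noitemsep]
\item maximal fractional matching with identifiers, for running times independent of $n$~\cite{GHS},
\item maximal matching with identifiers, where $\Omega(\min\{\Delta,\log n/\log\log n\})$ deterministic rounds are needed~\cite{BBHORS}, with exact bounds in the two-coloured case~\cite{BO},
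\item maximal matching in the supported model, in which the network is known in advance and the input is a subgraph of it~\cite{BBBO}.
\end{itemize}
The last result, due to Balliu, Boudier, Brandt, and Olivetti, is the closest to ours, and we use the same model. All of these bounds are proved on trees or on networks of high girth. The arguments need different neighbours of a node to learn about disjoint parts of the input, and short cycles destroy this property.

Running a greedy algorithm on a network decomposition is a classical technique~\cite{AGLP}. Every graph has a decomposition with $O(\log n)$ colours and diameter $O(\log n)$~\cite{LS}. Ghaffari, Kuhn, and Maus~\cite{GKM} showed that several problems are as hard as network decomposition, in the worst case and up to factors of $\polylog(n)$. At that resolution the question was closed by Rozho\v{n} and Ghaffari~\cite{RG}. A loss of $\polylog(n)$ hides the dependence on $\Delta$ entirely, so here we allow no dependence on $n$.

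Optimality on each individual network is known as \emph{universal optimality}. Haeupler, Wajc, and Zuzic~\cite{HWZ} achieved it up to polylogarithmic factors, in a supported model with limited bandwidth, for global problems such as minimum spanning tree. We are not aware of an earlier characterisation of this kind for maximal matching, even up to a polynomial. The sources of our proof techniques are given in Section~\ref{ssec:overview} and at the start of Section~\ref{sec:dec}.

\subsection{Greedy Maximal Matching on Clusters}

A \emph{network} is a finite, simple, connected graph $H$ of maximum degree $\Delta\ge2$. We work in the supported LOCAL model~\cite{SS}. Every node knows $H$ and its own position in $H$, so identifiers and any other preprocessing are free. An \emph{instance} is a set $x$ of edges of $H$, and at the start a node knows only which of its own edges are in $x$. In one round, messages of any size can be sent along all edges of $H$. The task is to find a maximal matching of $x$. Let $T(H)$ be the least number of rounds in which a deterministic algorithm does this for all instances.

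A \emph{$(c,d)$-decomposition} of $H$ is a colouring of its edges with $c$ colours such that any two nodes in the same monochromatic component are within distance $d$ in $H$. We call these components \emph{clusters}. Up to an additive constant in $d$, this is a weak-diameter network decomposition of the line graph of $H$. For example, a proper $k$-edge-colouring is a $(k,1)$-decomposition.

\begin{lemma}\label{lem:ub}
If $H$ has a $(c,d)$-decomposition, then $T(H)\le cd$.
\end{lemma}
\begin{proof}
Process the colours one at a time. In $d$ rounds, each node of a cluster of the current colour learns which edges of the cluster are in $x$ and which of its nodes are already matched. All nodes of the cluster then scan these edges in the same fixed order, and add an edge to the matching if both endpoints are still unmatched. Clusters of one colour are node-disjoint, so their choices do not conflict.
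\end{proof}

Our main result is that this is essentially the only reason why $T(H)$ can be small.

\begin{theorem}\label{thm:main}
Let $H$ be any network of maximum degree $\Delta$, and let $T=T(H)$. Then $H$ has a $(c,d)$-decomposition with
\[
c=O(T^3\log^4\Delta),\qquad d=O(T\log\Delta).
\]
On this decomposition the greedy algorithm runs in $O(T^4\log^5\Delta)$ rounds.
\end{theorem}

The hidden constants are absolute. We prove Theorem~\ref{thm:main} in Sections~\ref{sec:lb} and~\ref{sec:dec}. Together with Lemma~\ref{lem:ub}, it has the following consequence.

\begin{corollary}
A family of networks satisfies $T(H)\le\polylog(\Delta)$ if and only if its members have $(\polylog(\Delta),\polylog(\Delta))$-decompositions. The same holds with $\Delta^{o(1)}$ in place of $\polylog(\Delta)$.
\end{corollary}

The proof of Lemma~\ref{lem:ub} works for any problem that can be solved by labelling the edges in an arbitrary order, where each edge looks only at the inputs of its endpoints and the labels of earlier adjacent edges. Examples are maximal $b$-matching, maximal edge packing with arbitrary node weights, and list edge colouring with lists of size $2\Delta-1$. By Theorem~\ref{thm:main}, each such problem can be solved on the subgraphs of $H$ in $O(T(H)^4\log^5\Delta)$ rounds. In this sense maximal matching is complete for these problems on every network.

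\subsection{Special Cases}

On networks of high girth there is no polynomial loss. The following theorem is the first step of our proof.

\begin{theorem}\label{thm:girth}
Let $G$ be a finite simple graph of girth greater than $2T+6$. If a deterministic $T$-round algorithm finds a maximal matching of every instance in $G$, then every subgraph of $G$ has average degree at most $T+1$.
\end{theorem}

Such a graph is $(T+1)$-degenerate. Its edges therefore split into $T+1$ forests, and hence into $2T+2$ star forests, on which the greedy algorithm takes at most $4T+4$ rounds. Theorem~\ref{thm:girth} also shows that $k-1$ rounds are needed on every $k$-regular network of girth greater than $2k+2$. This matches the greedy algorithm of~\cite{HS} when the network is $k$-edge-colourable. A linear bound for suitable high-girth networks was already known~\cite{BBBO}.

The general proof also gives explicit bounds for networks with many short cycles.

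\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}[noitemsep]
\item Let $H$ be a $\Delta$-regular network on $n$ nodes whose second largest adjacency eigenvalue is at most $\lambda\Delta$, where $\lambda>0$. Then $T(H)=\Omega(\min\{1/\lambda,\ \log_\Delta n\}/\log\Delta)$.
\item If $H$ is the hypercube of dimension $m\ge2$, then $T(H)=\Omega(m^{1/3}/\log m)$.
\end{enumerate}
\end{corollary}

Finally, decompositions are also necessary for ordinary LOCAL algorithms, which have no preprocessing and may spend an additional $O(\log^*n)$ rounds.

\begin{corollary}\label{cor:local}
Let $\mathcal G$ be a subgraph-closed class of graphs of maximum degree at most $\Delta$, let $f\ge1$, and let $C$ be a constant. Suppose that a deterministic LOCAL algorithm, given $n$, finds a maximal matching in $f+C\log^*n$ rounds in every graph of $\mathcal G$ with distinct identifiers from $\{1,\dots,n\}$. Then every network in $\mathcal G$ has a $(c,d)$-decomposition with $c$ and $d$ polynomial in $f$ and $\log\Delta$.
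\end{corollary}

Corollaries~\ref{cor:examples} and~\ref{cor:local} are proved in Section~\ref{sec:cor}.

\subsection{Future Work}

We do not know the best exponents in Theorem~\ref{thm:main}, or whether the factors of $\log\Delta$ are needed. We also leave open whether maximal independent sets and node decompositions are related in the same way.

Randomised algorithms would need a different characterisation. Consider a $\Delta$-regular network with $\Delta=\Theta(\log n)$ and girth $\Omega(\log n/\log\log n)$. There a maximal matching can be found with high probability in $\polylog(\Delta)$ rounds~\cite{BEPS}. However, clusters of weak diameter $\polylog(\Delta)$ are trees, so a decomposition into such clusters needs at least $\Delta/2$ colours.

\section{Preliminaries}

\subsection{Balls and Views}

Let $G$ be a finite simple graph, not necessarily connected. We write $B(v,t)$ for the set of nodes within distance $t$ of $v$, and $E_t(v)$ for the set of edges with at least one endpoint in $B(v,t)$. Both sets are empty if $t<0$. In a network of maximum degree $\Delta$ we have $|B(v,t)|\le\Delta^{t+1}$ for $t\ge0$. If $v$ and $w$ are adjacent, then $E_{t-1}(w)\subseteq E_t(v)$.

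A \emph{$t$-view of $v$} is a function that declares each edge of $E_t(v)$ \emph{present} or \emph{absent}. In particular, there is exactly one $(-1)$-view, the empty one. A view \emph{extends} another view if it does so as a function. We identify an instance with the function that declares exactly its edges present. Every view can be extended to an instance.

\subsection{Algorithms for Maximal Matchings}

After $T$ rounds, the information available to a node is its $T$-view. Hence we define an \emph{algorithm for $G$ with running time $T$} as a function $A(x,v)$ of an instance $x$ and a node $v$ that depends on $x$ only through $x\cap E_T(v)$, and that satisfies the following conditions:
\begin{enumerate}[noitemsep,label=(M\arabic*)]
\item\label{M1} $A(x,v)$ is either $\bot$ or a node $w$ with $vw\in x$,
\item\label{M2} if $A(x,v)=w$, then $A(x,w)=v$,
\item\label{M3} if $vw\in x$, then $A(x,v)\ne\bot$ or $A(x,w)\ne\bot$.
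\end{enumerate}

Note that $T(H)\ge1$ for every network $H$. Indeed, let $u$ and $w$ be two neighbours of a node $v$. Without communication, $u$ cannot tell the instance $\{uv,vw\}$ from $\{uv\}$, and $w$ cannot tell it from $\{vw\}$. Both would output $v$, contradicting~\ref{M2}.

\subsection{Weightings}

A \emph{weighting} of a network $H$ gives each edge $uv$ a weight $\omega_{uv}>0$. For non-adjacent $u$ and $v$ we set $\omega_{uv}=0$. Define
\[
\pi_v=\sum_u\omega_{uv},\qquad K(u,v)=\frac{\omega_{uv}}{\sqrt{\pi_u\pi_v}}.
\]
The matrix $K$ is the symmetric form of the transition matrix of the weighted random walk. It does not change if all weights are scaled by the same factor. Let $K_B$ be the principal submatrix on a set $B$ of nodes, and let
\[
\rho_r(\omega)=\max_v\,\lVert K_{B(v,r)}\rVert,
\]
where $\lVert\cdot\rVert$ is the spectral norm. Since $K_B$ is symmetric and non-negative, its norm is an eigenvalue with a non-negative eigenvector.

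Let $\kappa(H)$ be the least integer $r\ge1$ such that
\[
\rho_r(\omega)\ge\frac1{2r}\quad\text{for every weighting }\omega.
\]
Such an $r$ exists, because $\rho_r(\omega)=1$ once $r$ reaches the diameter of $H$.

\section{Lower Bound}\label{sec:lb}

In this section we prove Theorem~\ref{thm:girth} and then the following bound for arbitrary networks.

\begin{theorem}\label{thm:lb}
Every network $H$ satisfies $\kappa(H)\le\lceil(T(H)+2)\log_2\Delta\rceil+2$.
\end{theorem}

\subsection{Overview of the Proof}\label{ssec:overview}

Sections~\ref{ssec:ptr}--\ref{ssec:ind} deal with graphs of high girth. Each node builds its own imaginary view, in which it can still end up unmatched. We keep the views of adjacent nodes consistent for as long as possible, and in each step a node loses consistency with at most one neighbour. This is a form of round elimination~\cite{Brandt,BBHORS}, written as a game in the style of Marks~\cite{Marks}. The alternation between the two ends of an edge comes from the two-coloured setting of~\cite{BBHORS,BO}. Ending with a counting argument on a fixed support graph comes from~\cite{Simple,BBBO}.

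Sections~\ref{ssec:unf} and~\ref{ssec:rand} remove the assumption on girth. Hirvonen and Suomela~\cite{HS} unfold graphs with loops into trees, using the fact that anonymous nodes cannot tell a graph from its cover. Our nodes can see the cycles of $H$, so a cover is of no use. Instead we use a thinner graph over $H$, whose paths move quickly out of the algorithm's sight. If $\rho_r(\omega)$ is small, a random graph of this kind can still have a large average degree.

The link between spectral radius and the escape of random walks goes back to Kesten~\cite{Kesten}. Benjamini and Schramm~\cite{BS} found well-embedded trees in non-amenable graphs. The deletion step is that of Erd\H{o}s~\cite{Erdos}.

\subsection{Pointers}\label{ssec:ptr}

Until the end of Section~\ref{ssec:ind}, fix a graph $G$ of girth greater than $2T+6$ and an algorithm $A$ for $G$ with running time $T\ge0$. The girth is used only in the next lemma.

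\begin{lemma}\label{lem:glue}
Let $1\le t\le T+2$, and let $y$ be a $(t-2)$-view of $v$. For each neighbour $w$ of $v$, let $z_w$ be a $(t-1)$-view of $w$ that extends $y$. Then some $t$-view of $v$ extends $y$ and all views $z_w$.
\end{lemma}
\begin{proof}
The edges of $E_t(v)$ form a tree. Let $w\ne w'$ be neighbours of $v$, and let $e\in E_{t-1}(w)\cap E_{t-1}(w')$. For at least one of $w$ and $w'$, the path from it to the nearer endpoint of $e$ visits $v$. Hence $e\in E_{t-2}(v)$, and $z_w$ and $z_{w'}$ agree on $e$.
\end{proof}

Let $y$ be a $t$-view of $v$, and let $w$ be a neighbour of $v$. We define when $v$ \emph{points to} $w$ in $y$ by downward recursion on $t$.
\begin{enumerate}[label=(\roman*)]
\item For $t\in\{T,T+1\}$, node $v$ points to $w$ in $y$ if $A(x,v)=w$ for the instances $x$ that extend $y$.
\item\label{ptr2} For $-1\le t\le T-1$, node $v$ points to $w$ in $y$ if there is a $(t+1)$-view $z$ of $w$ extending $y$ such that $v$ points to $w$ in every $(t+2)$-view of $v$ that extends $z$.
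\end{enumerate}
Views are always understood together with their index $t$. Informally, $v$ points to $w$ if whoever controls the input behind $w$ can force $v$ to choose $w$.

\begin{lemma}\label{lem:ptr}
Let $y$ be a $t$-view of $v$, where $-1\le t\le T+1$.
\begin{enumerate}[noitemsep]
\item\label{ptr:one} Node $v$ points to at most one neighbour in $y$.
\item\label{ptr:abs} If $t\ge0$ and $vw$ is absent in $y$, then $v$ does not point to $w$ in $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge T$ both claims follow from~\ref{M1}. Let $t<T$, and assume that they hold for $t+2$.

Suppose that $v$ points to two neighbours $w$ and $w'$, with witnesses $z$ and $z'$. Choose arbitrary extensions of $y$ for the other neighbours. Lemma~\ref{lem:glue} gives a $(t+2)$-view of $v$ that extends both $z$ and $z'$. In this view $v$ points to both $w$ and $w'$, a contradiction.

If $vw$ is absent in $y$, it is absent in every $(t+2)$-view that extends $y$. Node $v$ points to $w$ in none of them, so there is no witness $z$.
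\end{proof}

\subsection{Free Views}

Let $0\le t\le T+1$. A $t$-view $y$ of $v$ is \emph{free} if there is no neighbour $w$ such that $vw$ is present in $y$ and $w$ points to $v$ in the $(t-1)$-view of $w$ obtained by restricting $y$. We also call the $(-1)$-view of $v$ free.

\begin{lemma}\label{lem:avoid}
Let $y$ be a free $t$-view of $v$, where $-1\le t\le T$, and let $w$ be a neighbour of $v$. Then $y$ extends to a $(t+1)$-view of $w$ in which $w$ does not point to $v$.
\end{lemma}
\begin{proof}
If $t=-1$, or if $vw$ is absent in $y$, take an extension in which $vw$ is absent and apply Lemma~\ref{lem:ptr}\ref{ptr:abs}.

Otherwise $w$ does not point to $v$ in the $(t-1)$-view obtained by restricting $y$. As $-1\le t-1\le T-1$, rule~\ref{ptr2} applies to that view, and $y$ is not a witness for it. This is exactly the claim.
\end{proof}

\begin{lemma}\label{lem:unmatched}
Let $y$ be a free $t$-view of $v$, where $t\in\{T,T+1\}$. Then $A(x,v)=\bot$ for every instance $x$ that extends $y$.
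\end{lemma}
\begin{proof}
The output of $v$ is determined by $y$, so it is enough to consider one such instance.

Let $t=T+1$. If $A(x,v)=w$, then $vw$ is present and $A(x,w)=v$. Thus $w$ points to $v$ in its $T$-view, and $y$ is not free.

Let $t=T$. Apply Lemma~\ref{lem:avoid} to each neighbour of $v$, and combine the resulting $(T+1)$-views with Lemma~\ref{lem:glue}. We obtain an instance $x$ that extends $y$ and in which no neighbour outputs $v$. By~\ref{M2}, we have $A(x,v)=\bot$.
\end{proof}

\subsection{Base Case}

We will construct a free $t$-view $y_t(v)$ of each node $v$, for $t=-1,0,\dots,T+1$. These views need not come from a common instance. An \emph{arc} is an ordered pair of adjacent nodes. For $t\ge0$, we say that an arc $(v,w)$ is \emph{live at time $t$} if $y_t(v)$ extends $y_{t-1}(w)$ and $vw$ is present in $y_t(v)$.

Fix a subgraph $G'$ of $G$ with $n'$ nodes and $m'$ edges. Let $a_t$ be the number of arcs of $G'$ that are live at time $t$.

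Let $y_{-1}(v)$ be the empty view. In $y_0(v)$, declare an edge $vw$ absent exactly when $w$ points to $v$ in the empty view. Then $y_0(v)$ is free. By Lemma~\ref{lem:ptr}\ref{ptr:one}, for each $w$ at most one arc $(v,w)$ fails to be live. Hence
\begin{equation}\label{eq:base}
a_0\ge2m'-n'.
\end{equation}

\subsection{Inductive Step}\label{ssec:ind}

Let $0\le t\le T$, and assume that the views up to time $t$ have been constructed. Fix a node $w$. For each neighbour $v$ of $w$, we choose a $t$-view of $v$ that extends $y_{t-1}(w)$ and in which $v$ does not point to $w$:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item if $(v,w)$ is live at time $t$ and $v$ does not point to $w$ in $y_t(v)$, we choose $y_t(v)$,
\item otherwise we apply Lemma~\ref{lem:avoid} to the free view $y_{t-1}(w)$.
\end{enumerate}
Lemma~\ref{lem:glue} combines these choices into a $(t+1)$-view $y_{t+1}(w)$, which is free by construction. In the first case the reverse arc $(w,v)$ is live at time $t+1$. Each node $v$ points to at most one neighbour in $y_t(v)$, so
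\begin{equation}\label{eq:step}
a_{t+1}\ge a_t-n'.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Suppose that $2m'>(T+1)n'$. By \eqref{eq:base} and~\eqref{eq:step}, some arc $(v,w)$ is live at time $T$. By Lemma~\ref{lem:unmatched}, node $v$ points to no neighbour in $y_T(v)$. Hence $(w,v)$ is live at time $T+1$.

Let $x$ be an instance that extends $y_{T+1}(w)$. Then $x$ also extends $y_T(v)$, and $vw\in x$. Lemma~\ref{lem:unmatched} gives $A(x,v)=A(x,w)=\bot$, contradicting~\ref{M3}.
\end{proof}

\subsection{Unfoldings}\label{ssec:unf}

Now let $H$ be an arbitrary network, and let $A$ be an algorithm for $H$ with running time $T=T(H)$. Set
\[
R=\lceil(T+2)\log_2\Delta\rceil,
\]
so that every ball of radius $T+1$ in $H$ has at most $2^R$ nodes.

Let $L$ be a finite simple graph, and let $\varphi\colon L\to H$ be a homomorphism, that is, a map of nodes that sends edges to edges. A simple path $v_0v_1\dots v_\ell$ in $L$ is \emph{bad} if one of the following holds:
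\begin{enumerate}[noitemsep,label=(B\arabic*)]
\item\label{B1} $2\le\ell\le R+2$ and $\varphi(v_0)=\varphi(v_\ell)$,
\item\label{B2} $\ell=R+1$ and $\dist_H(\varphi(v_0),\varphi(v_\ell))\le T+1$.
\end{enumerate}
We call $(L,\varphi)$ an \emph{unfolding} if it has no bad paths.

\begin{lemma}\label{lem:sim}
If $(L,\varphi)$ is an unfolding, then there is an algorithm for $L$ with running time $R$.
\end{lemma}
\begin{proof}
Let $x$ be an instance in $L$. For each node $v$ of $L$, define the instance $x_v=\varphi(x\cap E_R(v))$ in $H$.

Since there are no paths of type~\ref{B1}, and adjacent nodes have different images, $v$ is the only node of $B(v,R+2)$ with image $\varphi(v)$. For the same reason, the neighbours of $v$ have distinct images. Hence $\varphi$ is a bijection between the edges of $x$ at $v$ and the edges of $x_v$ at $\varphi(v)$. It follows that $A(x_v,\varphi(v))$ is either $\bot$ or $\varphi(u)$ for a unique neighbour $u$ of $v$, and in the latter case $vu\in x$. Define $A'(x,v)$ to be $\bot$ or $u$, respectively. Then $A'(x,v)$ depends only on $x\cap E_R(v)$, and \ref{M1} holds.

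Let $v$ and $w$ be adjacent in $L$. Every edge of $E_R(w)\setminus E_R(v)$ has an endpoint at distance exactly $R+1$ from $v$. Since there are no paths of type~\ref{B2}, the image of that endpoint is at distance at least $T+2$ from $\varphi(v)$. So the image of the edge is not in $E_T(\varphi(v))$. Therefore
\[
A(x_v,\varphi(v))=A(x_v\cup x_w,\varphi(v)),
\quad\text{and by symmetry}\quad
A(x_w,\varphi(w))=A(x_v\cup x_w,\varphi(w)).
\]
The outputs of $v$ and $w$ thus come from a single execution of $A$.

If $A'(x,v)=w$, then $\varphi(w)$ outputs $\varphi(v)$ in that execution, so $A'(x,w)=v$. If $vw\in x$, then $\varphi(v)\varphi(w)\in x_v\cup x_w$, so the two outputs are not both $\bot$. This proves \ref{M2} and~\ref{M3}.
\end{proof}

\subsection{Random Unfoldings}\label{ssec:rand}

\begin{lemma}\label{lem:rand}
Let $\omega$ be a weighting of $H$, let $\rho=\rho_{R+2}(\omega)$, and let $D=1/(2\rho)$. For every $\varepsilon>0$ there is an unfolding with girth greater than $2R+6$ and average degree at least $D-1-\varepsilon$.
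\end{lemma}
\begin{proof}
We have $\rho>0$, because every ball of positive radius contains an edge. Scale $\omega$ so that $\sum_v\pi_v=1$. Let $N$ be a large integer; the terms $O(1)$ below do not depend on $N$.

Take $N$ nodes, and choose their images $\varphi(i)$ independently from the distribution $\pi$. Given the images, join each pair $i,j$ independently with probability
\[
\frac DN\cdot\frac{\omega_{uv}}{\pi_u\pi_v},\qquad\text{where }u=\varphi(i)\text{ and }v=\varphi(j).
\]
For large $N$ these probabilities are at most $1$. The map $\varphi$ is a homomorphism.

\emph{Edges and short cycles.} The sum of $\omega_{uv}$ over all ordered pairs is $1$. Hence each pair of nodes is joined with probability $D/N$, and the expected number of edges is $(N-1)D/2$. Given any images, all edge probabilities are $O(1)/N$. So the expected number of cycles of length at most $2R+6$ is $O(1)$.

\emph{Bad paths.} Fix distinct nodes $i_0,\dots,i_\ell$ with $1\le\ell\le R+2$, and fix nodes $u,v$ of $H$. The probability that $i_0\dots i_\ell$ is a path with $\varphi(i_0)=u$ and $\varphi(i_\ell)=v$ is
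\[
\Bigl(\frac DN\Bigr)^{\ell}
\sum_{u=u_0,u_1,\dots,u_\ell=v}\ \prod_{j=0}^{\ell}\pi_{u_j}\prod_{j=1}^{\ell}\frac{\omega_{u_{j-1}u_j}}{\pi_{u_{j-1}}\pi_{u_j}}
=\Bigl(\frac DN\Bigr)^{\ell}\sqrt{\pi_u\pi_v}\,K^\ell(u,v).
\]
A walk of length $\ell$ from $u$ stays in $B=B(u,R+2)$. Hence $K^\ell(u,v)$ is either zero or an entry of $(K_B)^\ell$, and so it is at most $\rho^\ell$. There are at most $N^{\ell+1}$ sequences $i_0,\dots,i_\ell$. The expected number of directed paths of length $\ell$ whose ends map to $u$ and $v$ is therefore at most
\[
N\,2^{-\ell}\sqrt{\pi_u\pi_v}.
\]
For paths of type~\ref{B1}, the sum of these bounds is at most
\[
N\sum_{\ell\ge2}2^{-\ell}\sum_u\pi_u=\frac N2.
\]
For paths of type~\ref{B2}, it is at most
\[
N\,2^{-(R+1)}\sum_{u,v\,:\,\dist_H(u,v)\le T+1}\frac{\pi_u+\pi_v}2
=N\,2^{-(R+1)}\sum_u\pi_u\,|B(u,T+1)|\le\frac N2.
\]
Each bad path has been counted in both directions. Thus the expected number of bad paths is at most $N/2$.

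\emph{Deletion.} Delete one edge from every bad path and from every cycle of length at most $2R+6$. What remains is an unfolding of girth greater than $2R+6$. Its expected number of edges is at least $(D-1)N/2-O(1)$. For large $N$, some outcome has the required average degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\omega$ be any weighting. By Lemma~\ref{lem:sim} and Theorem~\ref{thm:girth}, the unfoldings of Lemma~\ref{lem:rand} have average degree at most $R+1$. Letting $\varepsilon\to0$, we get $D\le R+2$, that is,
\[
\rho_{R+2}(\omega)\ge\frac1{2(R+2)}.
\]
Hence $\kappa(H)\le R+2$.
\end{proof}

\section{Decompositions}\label{sec:dec}

It remains to turn the spectral condition into a decomposition.

\begin{theorem}\label{thm:dec}
Every network $H$ has a $(c,2\kappa)$-decomposition with $c=O(\kappa^3\log\Delta)$, where $\kappa=\kappa(H)$.
\end{theorem}

The tools in this section are standard. Qualitative relations between local operator norms, locally dense sets, and random partitions are known from the study of property~A in coarse geometry~\cite{CTWY,Sako,Elek}; we need a quantitative version for norms close to zero. The rounding follows Kleinberg and Tardos~\cite{KT}. Krauthgamer and Lee~\cite{KL} used the local lemma in a similar way to combine random partitions.

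Call a non-empty set of nodes \emph{small} if it is contained in a ball of radius $\kappa$. Let $\alpha=1/(16\kappa^2)$. For a small set $S$ and an edge $e$, regarded as a set of two nodes, define
\[
s(S,e)=\mathbf 1[e\subseteq S]-\alpha\,|e\cap S|.
\]

\subsection{Dense Sets}

\begin{lemma}\label{lem:dense}
For every weighting $\omega$ there is a small set $S$ with $\sum_e\omega_e\,s(S,e)\ge0$.
\end{lemma}
\begin{proof}
By the definition of $\kappa$, there is a non-zero vector $g\ge0$, supported on a ball of radius $\kappa$, with $g^{\mathsf T}Kg\ge\lVert g\rVert^2/(2\kappa)$. Let $h_v=g_v/\sqrt{\pi_v}$ and $Q=\lVert g\rVert^2$. With sums taken over the edges of $H$, we have
\[
\sum_{uv}\omega_{uv}(h_u^2+h_v^2)=Q,
\qquad
\sum_{uv}\omega_{uv}h_uh_v\ge\frac Q{4\kappa}.
\]
The Cauchy--Schwarz inequality gives
\[
\alpha Q^2
\le\Bigl(\sum_{uv}\omega_{uv}\min\{h_u^2,h_v^2\}\Bigr)\Bigl(\sum_{uv}\omega_{uv}\max\{h_u^2,h_v^2\}\Bigr)
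\le Q\sum_{uv}\omega_{uv}\min\{h_u^2,h_v^2\}.
\]
Let $M=\max_vh_v^2$. For $0\le\theta<M$ the set $S_\theta=\{v:h_v^2>\theta\}$ is small, and
\[
\int_0^M\sum_e\omega_e\,s(S_\theta,e)\,d\theta
=\sum_{uv}\omega_{uv}\min\{h_u^2,h_v^2\}-\alpha Q\ge0.
\]
So one of the sets $S_\theta$ is as required.
\end{proof}

\subsection{Fractional Covers}

For a probability distribution $q$ on small sets, let $q(v)$ be the probability that the set contains $v$. Let $q(uv)$ be the probability that it contains both $u$ and $v$.

\begin{lemma}\label{lem:frac}
There is a distribution $q$ such that $q(v)>0$ for every node $v$, and $q(uv)\ge\alpha\,(q(u)+q(v))$ for every edge $uv$.
\end{lemma}
\begin{proof}
There are finitely many small sets, so by continuity Lemma~\ref{lem:dense} also holds for non-negative weights. Apply the minimax theorem to the matrix $s(S,e)$. It gives a distribution $q=(q_S)$ with $\sum_Sq_S\,s(S,e)\ge0$ for every edge $e$. This is the required inequality.

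Small sets are non-empty, so $q(u)>0$ for some $u$. If $q(u)>0$ and $uv$ is an edge, then $q(v)\ge q(uv)\ge\alpha q(u)>0$. As $H$ is connected, $q(v)>0$ for all $v$.
\end{proof}

\subsection{Rounding}

We use the Lov\'asz local lemma~\cite{AS} in the following form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $b-1$ of the other events. If $\mathrm e\,pb\le1$, then with positive probability none of the events occurs.

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Let $q$ be as in Lemma~\ref{lem:frac}. In one \emph{trial}, each small set $S$ with $q_S>0$ draws an independent exponential time with rate $q_S$. Each node then joins the earliest set that contains it.

Consider an edge $uv$. If the earliest set that contains $u$ or $v$ contains both, then $u$ and $v$ join the same set. This happens with probability
\[
\frac{q(uv)}{q(u)+q(v)-q(uv)}\ge\alpha.
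\]
Perform
\[
c=\bigl\lceil\alpha^{-1}\bigl(2+(2\kappa+2)\ln\Delta\bigr)\bigr\rceil=O(\kappa^3\log\Delta)
\]
independent trials. An edge \emph{fails} if its endpoints join different sets in every trial. The probability of this is at most $p=\mathrm e^{-2}\Delta^{-(2\kappa+2)}$.

Whether an edge $e$ fails depends only on the times of the sets that meet $e$. If a small set meets both $e$ and $e'$, then $e'$ has an endpoint within distance $2\kappa$ of an endpoint of $e$. There are at most $b=2\Delta^{2\kappa+2}$ such edges $e'$, including $e$ itself. Since $\mathrm e\,pb=2/\mathrm e<1$, there is an outcome in which no edge fails.

Colour each edge by the first trial in which its endpoints join the same set. All nodes of a component of colour $i$ have joined the same small set in trial $i$. Hence they are within distance $2\kappa$ of each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
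Since $T\ge1$, Theorem~\ref{thm:lb} gives $\kappa(H)=O(T\log\Delta)$. Now apply Theorem~\ref{thm:dec} and Lemma~\ref{lem:ub}.
\end{proof}

\section{Proofs of the Special Cases}\label{sec:cor}

\subsection{Expanders and Hypercubes}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
By Theorem~\ref{thm:lb} we have $T(H)=\Omega(\kappa/\log\Delta)$, where $\kappa=\kappa(H)$. It is therefore enough to bound $\kappa$ from below. We use the uniform weighting, for which $K$ is the adjacency matrix divided by $\Delta$.

(a) Let $g$ be supported on a set $B$. Splitting $g$ into a constant vector and a vector orthogonal to it gives $g^{\mathsf T}Kg\le(|B|/n+\lambda)\lVert g\rVert^2$. Hence
\[
\frac1{2\kappa}\le\frac{\Delta^{\kappa+1}}n+\lambda.
\]
So either $\kappa\ge1/(4\lambda)$, or $n\le4\kappa\Delta^{\kappa+1}\le\Delta^{5\kappa}$.

(b) Orient the edges inside a ball of radius $\kappa$ towards its centre. Each node has at most $\kappa$ outgoing edges and at most $m$ incoming edges. The adjacency matrix $U$ of this orientation thus has norm at most $\sqrt{\kappa m}$. The restriction of $K$ to the ball is $(U+U^{\mathsf T})/m$. Hence $1/(2\kappa)\le2\sqrt{\kappa/m}$, that is, $\kappa^3\ge m/16$.
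\end{proof}

\subsection{Algorithms without Preprocessing}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
We use a distance colouring in place of identifiers, as in~\cite{CKP}. Let $t$ be the least positive integer with $f+C\log^*(\Delta^{2t+5})\le t$, and let $n_0=\Delta^{2t+5}$. Then $t=O(f+\log^*\Delta)$.

Let $H\in\mathcal G$ be a network. Colour its nodes greedily with $n_0$ colours so that distinct nodes within distance $2t+4$ get different colours. Given an instance $x$, run the LOCAL algorithm on $x$ for $t$ rounds with $n=n_0$. Use the colours as identifiers, and order the neighbours of each node by colour.

For any node $v$, consider the subgraph of $x$ induced by the ball $B(v,t+2)$ of $H$. It belongs to $\mathcal G$ and has distinct identifiers from $\{1,\dots,n_0\}$, so the algorithm is correct on it. Node $v$ and its neighbours behave in this subgraph exactly as they do in $x$. Hence \ref{M1}--\ref{M3} hold at $v$. It follows that $T(H)\le t$, and Theorem~\ref{thm:main} applies.
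\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{AGLP} B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.

\bibitem{BBBO} A.~Balliu, T.~Boudier, S.~Brandt, and D.~Olivetti. Tight lower bounds in the supported LOCAL model. PODC 2024.

\bibitem{BBHORS} A.~Balliu, S.~Brandt, J.~Hirvonen, D.~Olivetti, M.~Rabie, and J.~Suomela. Lower bounds for maximal matchings and maximal independent sets. \emph{J. ACM} 68, 2021. arXiv:1901.02441.

\bibitem{Simple} A.~Balliu, J.~H. Korhonen, F.~Kuhn, et al. Sinkless orientation made simple. SOSA 2023.

\bibitem{BEPS} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J. ACM} 63, 2016.

\bibitem{BS} I.~Benjamini and O.~Schramm. Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant. \emph{Geom. Funct. Anal.} 7, 1997.

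\bibitem{Brandt} S.~Brandt. An automatic speedup theorem for distributed problems. PODC 2019.

\bibitem{BO} S.~Brandt and D.~Olivetti. Truly tight-in-$\Delta$ bounds for bipartite maximal matching and variants. PODC 2020.

\bibitem{CKP} Y.-J. Chang, T.~Kopelowitz, and S.~Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{CTWY} X.~Chen, R.~Tessera, X.~Wang, and G.~Yu. Metric sparsification and operator norm localization. \emph{Adv. Math.} 218, 2008.

\bibitem{NearLog} Deterministic distributed maximal matching in nearly-logarithmic time. Preprint, arXiv:2612.43798.

\bibitem{Elek} G.~Elek. Uniform local amenability implies property A. \emph{Proc. Amer. Math. Soc.} 149, 2021.

\bibitem{Erdos} P.~Erd\H{o}s. Graph theory and probability. \emph{Canad. J. Math.} 11, 1959.

\bibitem{GKM} M.~Ghaffari, F.~Kuhn, and Y.~Maus. On the complexity of local distributed graph problems. STOC 2017.

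\bibitem{GHS} M.~G\"o\"os, J.~Hirvonen, and J.~Suomela. Linear-in-$\Delta$ lower bounds in the LOCAL model. PODC 2014.

\bibitem{HWZ} B.~Haeupler, D.~Wajc, and G.~Zuzic. Universally-optimal distributed algorithms for known topologies. STOC 2021.

\bibitem{HS} J.~Hirvonen and J.~Suomela. Distributed maximal matching: greedy is optimal. PODC 2012. arXiv:1110.0367.

\bibitem{Kesten} H.~Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92, 1959.

\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.

\bibitem{KL} R.~Krauthgamer and J.~R. Lee. The intrinsic dimensionality of graphs. \emph{Combinatorica} 27, 2007.

\bibitem{LS} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica} 13, 1993.

\bibitem{Marks} A.~S. Marks. A determinacy approach to Borel combinatorics. \emph{J. Amer. Math. Soc.} 29, 2016.

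\bibitem{PR} A.~Panconesi and R.~Rizzi. Some simple distributed algorithms for sparse networks. \emph{Distrib. Comput.} 14, 2001.

\bibitem{RG} V.~Rozho\v{n} and M.~Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC 2020.

\bibitem{Sako} H.~Sako. Property A and the operator norm localization property for discrete metric spaces. \emph{J. Reine Angew. Math.} 690, 2014.

\bibitem{SS} S.~Schmid and J.~Suomela. Exploiting locality in distributed SDN control. HotSDN 2013.

\end{thebibliography}

\end{document}
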